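# An Input-Sparsity Time Quantum Interior Point Method for Low-Rank Quadratic Optimization and Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing quantum interior point methods (QIPMs) for linearly constrained quadratic optimization read out a full Newton direction in every iteration, and their running times depend on condition numbers. We propose a QIPM that reads out only a sparse random rounding of the primal direction. It applies to problems with bounded variables and Hessian $\operatorname{diag}(q)+F^TF$. Let the constraint matrix and $F$ have $d$ rows in total, and let $N$ count their nonzero entries and the variables. With quantum random access memory and unit-cost arithmetic, the method returns a classical solution with objective error and equality residual at most $\epsilon$ in time $\tilde O(N+d^{2.5})$. The dependence on $1/\epsilon$ and on the magnitude of the data is polylogarithmic, and no condition number appears. If these two quantities are polynomially bounded and each column has at most $d^{0.74}$ nonzeros, the time is $\tilde O(N)+O(d^{2.372})$. The same bounds hold for linear $\ell_1$-norm soft margin support vector machines with $d$ features. For these, the term $N$ is optimal among quantum algorithms up to logarithmic factors.

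**Keywords:** Quantum Computing; Interior Point Method; Quadratic Optimization; Support Vector Machine

**MSC:** 90C20; 90C51; 68Q12

## 1. Introduction

Linearly constrained quadratic optimization (LCQO) asks for the minimum of a convex quadratic function over a polyhedron. In many applications, the $n$ variables interact only through $d\ll n$ sparse equations or factors. The dual of the soft margin support vector machine (SVM) is the standard example, with one variable per data point and one factor per feature. Least squares problems of this shape can be solved in *input-sparsity time* $\tilde O(N+d^{\omega})$, where $N$ is the input size and $\omega$ is the matrix multiplication exponent [1,2]. We ask whether this is still possible when the variables have bounds.

The fastest high-accuracy algorithms for such problems are interior point methods (IPMs). For linear optimization, they take time $\tilde O(\sqrt d\,(N+d^2))$ [3,4], $\tilde O(nd+d^{2.5})$ [5,6], or about $n^\omega$ [7,8]. For low-rank LCQO, the bound $\tilde O(nd^{(\omega+1)/2})$ is known [9]. On tall and very sparse data, all of these exceed the input size by a factor of at least about $\sqrt d$.

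Quantum IPMs (QIPMs) began with the use of quantum linear system algorithms and tomography to compute Newton directions [10]. Wu, Mohammadisiahroudi, Augustino, Yang and Terlaky [11] developed an inexact feasible QIPM for LCQO, with the aim of training SVMs faster while producing a classical solution. Their bound contains $n^{2.5}$, a condition number, and $1/\epsilon$. For linear optimization, iterative refinement has since given $\tilde O(n^{1.5}\kappa)$ memory queries plus $\tilde O(n^2)$ classical operations, where $\kappa$ is a condition number [12]. Apers and Gribling [13] avoid condition numbers and solve problems with $n$ inequalities on $d$ variables in time $\sqrt n\operatorname{poly}(d)$. Soft margins fall outside that setting, because they add $n$ variables.

In this work we obtain time $\tilde O(N+d^{2.5})$ for LCQO with bounded variables and a diagonal plus low-rank Hessian. We assume quantum random access memory (QRAM) and unit-cost arithmetic, and we allow an equality residual of $\epsilon$. For sufficiently sparse columns, polynomially bounded data and inverse polynomial accuracy, the exponent $2.5$ falls to the published matrix multiplication exponent $2.372$. To our knowledge, no earlier classical or quantum algorithm trains a soft margin SVM to high accuracy in time $\tilde O(N+\operatorname{poly}(d))$.

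The method takes $\tilde O(\sqrt d)$ steps along a weighted central path. It updates each variable only with a probability $p_i$ that is roughly proportional to its intended change. The difficulty is to find the selected variables without computing all the $p_i$. Amplitude amplification does this with about $\sqrt n\,\|p\|_2$ column reads, and the geometry of the path gives $\|p\|_2\lesssim\sqrt{n/d}$. All iterations together therefore read $\tilde O(n)$ columns.

Several ingredients come from earlier work. The weighted path and the mixed norm are due to Lee and Sidford [3], and the modified leverage scores follow [5]. Sampled primal steps and the hyperbolic cosine potential come from [7] and were combined with weights in [6,14]. Quantum search over implicit leverage scores appears in [13,15]. We add a Newton system that moves the weights together with the variables, a quantum rounding step that replaces the heavy-hitter data structures of [5,6], and a quantum refinement scheme that applies the preconditioner in subquadratic time.

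Section 2 introduces the problem, the central path and the Newton system. Section 3 presents the QIPM and its complexity. Section 4 treats SVMs and proves the lower bound, and Section 5 discusses limitations. Two technical proofs are in the Appendix.

## 2. Preliminary

### 2.1. Notations

Products, quotients and functions of vectors are taken componentwise, and $\mathbf 1$ is the all-one vector. The $i$th column of $G$ is $G_i$. We write $\|z\|_H^2=z^THz$ for a positive definite matrix $H$, and $\|z\|_w^2=\sum_iw_iz_i^2$ for a positive vector $w$. For vectors, $z=O(t)$ means $|z_i|\le Ct_i$ with an absolute constant $C$. For positive definite matrices, $M=\Theta(H)$ means spectral equivalence up to absolute constants.

Let $\omega$ be the matrix multiplication exponent. Let $\alpha\le1/2$ be such that a $d\times d^\alpha$ matrix and a $d^\alpha\times d$ matrix can be multiplied in time $d^{2+o(1)}$. Put
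$$\omega_*=\max\{\omega,\ (5-\alpha)/2\}.$$
Since $\omega<2.372$ [16] and $\alpha=0.32$ is admissible [17], we may take $\omega_*<2.372$.

### 2.2. IPMs for LCQO

**Definition 1 (LCQO Problem).** For $q\ge0$ and $Q=\operatorname{diag}(q)+F^TF$, the problem is
$$\min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\quad \underline x\le x\le\overline x,\quad x\in\mathbb R^n.\tag{P}$$
The stacked matrix $[A;F]$ has $d\ge1$ rows and at most $r\in[1,d]$ nonzeros per column. We put $N=n+\operatorname{nnz}(A)+\operatorname{nnz}(F)$. An *$\epsilon$-solution* satisfies the bounds, has $\|Ax-b\|_2\le\epsilon$, and has objective value at most $\epsilon$ above the optimum.

**Assumption 1.** Problem (P) is feasible, all data have absolute value at most $R\ge2$, and $0<\epsilon\le1/2$.

We set $L=\ln(ndR/\epsilon)$. The notation $\tilde O$ hides powers of $L$.

**Assumption 2.** The columns are given as lists of nonzeros. Classical memory can be written classically and read in superposition at unit cost. Arithmetic and elementary functions have unit cost, both classically and inside quantum circuits, and so does drawing a random number.

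We solve (P) through the box-constrained problem
$$\min_{\underline x\le x\le\overline x}\ f(x)=c^Tx+\tfrac12\sum_iq_ix_i^2+\tfrac12\|Gx-\hat b\|_2^2.\tag{B}$$
Its dual function is
$$f_*(y)=\min_{\underline x\le x\le\overline x}\Big\{c^Tx+\tfrac12\sum_iq_ix_i^2+y^T(Gx-\hat b)\Big\}-\tfrac12\|y\|_2^2\ \le\ \min f .$$

**Remark 1.** It suffices to find $x$ in the box and $y$ with $f(x)-f_*(y)\le\epsilon$. Indeed, let $Z$ bound the absolute value of the objective of (P) on the box. Take $G=[F;BA]$ and $\hat b=(0,Bb)$ with $B^2=(4Z+2)/\epsilon^2$. Then $\min f$ is at most the optimum of (P), which gives the objective bound. It also gives $\frac12B^2\|Ax-b\|_2^2\le2Z+\epsilon$, so $x$ is an $\epsilon$-solution. Shifting and scaling the variables makes the box $[-1,1]^n$. These steps preserve sparsity and change $L$ by a constant factor. From now on, $R$ and $L$ refer to this form of (B).

We use the parameters
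$$\theta=\frac1{C_0L},\qquad \eta=\theta^9,\qquad \delta_\mu=\frac{\theta^6\eta}{\sqrt d},$$
where $C_0$ is a large absolute constant. The constants in our error estimates do not depend on $C_0$. "With high probability" (w.h.p.) means with failure probability at most $(nd/\theta)^{O(1)}\exp(-1/\theta)$.

Let $\mathcal C_j$ be the class of columns with $2^j\le1+\operatorname{nnz}(G_i)<2^{j+1}$, and let $n_j=|\mathcal C_j|$. Then $\sum_j2^jn_j\le N$. For $i\in\mathcal C_j$ put $\nu_i=\min\{1,d/n_j\}$.

The barrier $\varphi(x)=-\ln(1-x^2)$ satisfies
$$\varphi'^2\le\varphi''\le(|\varphi'|+2)^2,\qquad|\varphi'''|\le2(\varphi'')^{3/2},\qquad|\varphi''''|\le6(\varphi'')^2.\tag{1}$$
An iterate consists of $x\in(-1,1)^n$, $y\in\mathbb R^d$, weights $w>0$ and a scalar $\mu>0$. Define
$$g=\sqrt{\varphi''(x)+\frac q{\mu w}},\qquad D=\frac1{\mu wg^2},\qquad\hat D=w^{-\theta}D.$$
Viewing $D$ and $\hat D$ as diagonal matrices, set
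$$H=I+GDG^T,\qquad\hat H=I+G\hat DG^T,\qquad\sigma_i=\hat D_i\,G_i^T\hat H^{-1}G_i,\qquad\tau=\sigma+\nu.$$
The errors in the weights, in centrality and in feasibility are
$$u=\ln\frac w\tau,\qquad v=\frac{c+qx+G^Ty+\mu w\varphi'(x)}{\mu wg},\qquad\rho=Gx-\hat b-y.$$
We work in the neighbourhood
$$\mathcal N=\big\{\|u\|_\infty\le\theta^4,\quad\|v\|_\infty\le\theta^4,\quad\|\rho\|_{H^{-1}}\le\theta^4\eta\sqrt\mu\big\}.$$
Steps are measured in the mixed norm
$$\|z\|=\max\{\|z\|_\infty,\ \theta^{-2}\|z\|_w\},$$
whose dual norm is $\|\cdot\|_*$. For a dual step $\Delta y$ we write $\delta_y=-G^T\Delta y/(\mu wg)$.

**Lemma 1.** At every point of $\mathcal N$:

1. $\frac1{2n}\le\frac{\nu_i}2\le w_i\le3$, $\ \sum_iw_i\le d/\theta$, and $D_iG_i^TH^{-1}G_i\le5w_i$;
2. $\|G(z/g)\|_{H^{-1}}\le\sqrt\mu\,\|z\|_w$ for every $z$;
3. $\max\{\|\delta_y\|_w,\|\delta_y\|_\infty\}\le3\|\Delta y\|_H/\sqrt\mu$ for every $\Delta y$.

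*Proof.* We have $0\le\sigma_i\le1$, $\sum\sigma_i\le d$ and $\sum\nu_i=O(dL)$. Together with $|u|\le\theta^4$, this gives the bounds on $w$. Hence $D/2\le\hat D\le2D$, and $D_iG_i^TH^{-1}G_i\le4\sigma_i\le5w_i$.

Next, $z/g=D^{1/2}\sqrt{\mu w}\,z$ and $\delta_y=-D^{1/2}G^T\Delta y/\sqrt{\mu w}$. The matrix $H^{-1/2}GD^{1/2}$ has spectral norm at most one, which proves the two claims involving $\|\cdot\|_w$. The bound on $\|\delta_y\|_\infty$ follows from Cauchy–Schwarz and part 1. ∎

In particular, $\|\delta_\mu\mathbf 1\|\le\theta^3\eta$.

### 2.3. Weighted Newton System

Put
$$\chi=\varphi''/g^2,\qquad\beta=\varphi'/g,\qquad\gamma=\varphi'''/(2g^3).$$
By (1), $0<\chi\le1$, $|\beta|\le\chi^{1/2}$ and $|\gamma|\le\chi^{3/2}$.

Suppose that $x$ moves by $\delta_x/g$ and $\ln w$ moves by $\delta_w$. To first order, $v$ changes by $\delta_x+\beta\delta_w-\delta_y$, and $\ln\hat D$ changes by
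$$\delta_D=-(\theta+\chi)\delta_w-2\gamma\delta_x.\tag{2}$$
The derivative of $\ln\tau$ with respect to $\ln\hat D$ is a dense matrix with spectrum in $[0,1]$. We replace it by $I/2$. For desired changes $h^u$ of $u$ and $h^v$ of $v$, the system becomes
$$\delta_w-\tfrac12\delta_D=h^u,\qquad\delta_x+\beta\delta_w-\delta_y=h^v,\qquad\rho+G(\delta_x/g)-\Delta y=0.\tag{3}$$

Let $m=1+(\theta+\chi)/2$ and $s=(1-\beta\gamma/m)^{-1}$. Since $|\beta\gamma|/m\le2/3$, we have $3/5\le s\le3$. For any $\Delta y$, the first two equations hold exactly if
$$\delta_x=s\delta_y+\xi,\qquad\delta_w=(h^u-\gamma\delta_x)/m,\qquad\text{where }\ \xi=s(h^v-\beta h^u/m).\tag{4}$$
With $H_s=I+G(sD)G^T=\Theta(H)$, the third equation reads $H_s\Delta y=\rho+G(\xi/g)$. We only require
$$\|H_s\Delta y-\rho-G(\xi/g)\|_{H^{-1}}\le\theta^5\eta\sqrt\mu.\tag{5}$$
The next lemma will show that the error caused by using $I/2$ is strictly smaller than the correction allowed for $u$.

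**Lemma 2.** At a point of $\mathcal N$, let $\|h^u\|\le\eta$ and $\|h^v\|\le\theta^2\eta$, and let (4) and (5) hold. Then $\|\delta_x\|,\|\delta_w\|,\|\delta_y\|=O(\eta)$, and
$$\|\delta_D/2\|\le(1-\theta/20)\,\eta.$$

*Proof.* First suppose that $h^v=0$, $\rho=0$, and (3) holds exactly. Lemma 1 gives $\|\Delta y\|_H=O(\theta^2\eta\sqrt\mu)$. So $\|\delta_y\|_w$ and $\|\delta_y\|_\infty$ are $O(\theta^2\eta)$, and (4) gives the bounds on $\delta_x$ and $\delta_w$. In each coordinate, (2) and (3) give
$$(h^u)^2-(\delta_D/2)^2+2\delta_x\delta_y=(1+\theta+\chi)\delta_w^2+2(\beta+\gamma)\delta_w\delta_x+2\delta_x^2 .$$
We have $(\beta+\gamma)^2\le\chi(1+\chi)^2\le2(1+\chi)$. The quadratic form on the right therefore has determinant at least $2\theta$ and trace at most $5$. It is thus at least $\frac{2\theta}5(\delta_w^2+\delta_x^2)\ge\frac\theta5(\delta_D/2)^2$, and so
$$(1+\theta/5)(\delta_D/2)^2\le(h^u)^2+2\delta_x\delta_y.$$
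The last term is $O(\theta^2\eta^2)$ in each coordinate. Its weighted sum is nonpositive, because
$$\mu\sum_iw_i\delta_{x,i}\delta_{y,i}=-\Delta y^TG(\delta_x/g)=-\|\Delta y\|_2^2 .$$
These two facts bound the two parts of the mixed norm, and $\|\delta_D/2\|\le(1-\theta/10+O(\theta^2))\eta$.

In the general case, $h^v$, $\rho$ and the residual in (5) change $\Delta y$ by $O(\theta^4\eta\sqrt\mu)$ in the $H$-norm. By Lemma 1 and linearity, they change $\delta_y,\delta_x,\delta_w,\delta_D$ by $O(\theta^2\eta)$ in the mixed norm. ∎

## 3. Weighted IPM with Quantum Sampling

We first state the method in terms of the guarantees that its steps must meet, and prove convergence. We then implement the steps and bound their cost.

### 3.1. Randomly Rounded IPM for LCQO

For $z\in\mathbb R^n$, let $\psi(z)_i=\pm\exp(\theta^{-5}|z_i|)$, with the sign of $z_i$ and with sign $+$ at zero. We call $h$ a *steep direction for $z$* if
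$$\|h\|\le1\quad\text{and}\quad\psi(z)^Th\ge(1-\theta^2)\|\psi(z)\|_* .$$
For a positive number $a$, let $\lceil a\rceil_2$ be the least integer power of two that is at least $\min\{1,a\}$. Put $\pi_i=\lceil\theta^{-22}w_i\rceil_2$, so that $\sum_i\pi_i=\tilde O(d)$ in $\mathcal N$.

**Algorithm 1** (Randomly rounded IPM).

Start from $x=0$, $y=-\hat b$, $w=\nu$ and $\mu=2n^2dR^2\theta^{-5}$. While $\mu>\theta^2\epsilon/d$, repeat Steps 1–5. Then perform Step 6.

1. Choose $\tilde u$ with $\|\tilde u-u\|_\infty\le\theta^9$.
2. Let $h^u$ be $-\eta$ times a steep direction for $\tilde u$. Let $h^v$ be $-\theta^2\eta$ times a steep direction for $v$.
3. Find $\Delta y$ satisfying (5). This defines $\delta_x$ and $\delta_w$ through (4).
4. Let $p_i=\lceil\max\{\pi_i,(|\delta_{x,i}|+|\delta_{w,i}|)/\eta\}\rceil_2$. Select each $i$ independently with a probability $p_i^*\in(1\pm\theta^4)p_i$, where $p_i^*=1$ if $p_i=1$. Put $(\tilde\delta_{x,i},\tilde\delta_{w,i})=(\delta_{x,i},\delta_{w,i})/p_i$ for selected $i$, and zero otherwise.
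5. Update $x\leftarrow x+\tilde\delta_x/g$, $\ w\leftarrow w\exp(\tilde\delta_w)$, $\ y\leftarrow y+\Delta y$, $\ \mu\leftarrow\mu\exp(-\delta_\mu)$.
6. Find $\Delta y$ with $\|H\Delta y-\rho\|_2\le\eta\sqrt\mu$. Return $(x-DG^T\Delta y,\ y+\Delta y)$.

**Lemma 3.** Fix a point of $\mathcal N$, a vector $z$ and a positive vector $D'=\Theta(D)$. Let $S$ contain each $i$ independently with probability $p_i$, where $p_i=1$ or $p_i=\Omega(\theta^{-22}w_i)$. Then w.h.p. the matrix $I+\sum_{i\in S}D_i'G_iG_i^T/p_i$ is spectrally within a factor $1\pm\theta^{10}$ of $I+GD'G^T$, and
$$\Big\|\sum_{i\in S}\frac{z_iG_i}{p_ig_i}-G(z/g)\Big\|_{H^{-1}}\le\theta^{10}\sqrt\mu\,\|z\|.$$

*Proof.* Only indices with $p_i<1$ contribute an error. Normalize the matrix sum by its mean. By Lemma 1, its random terms have norm $O(\theta^{22})$ and total variance $O(\theta^{22})$.

Lemma 1 also gives $\|G_i/g_i\|_{H^{-1}}^2\le5\mu w_i^2$. So the vector terms have norm $O(\theta^{22}\sqrt\mu\|z\|_\infty)$ and total variance $O(\theta^{22}\mu\|z\|_w^2)$. Both claims follow from the matrix Bernstein inequality [18]. ∎

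The next lemma is deterministic. A superscript $+$ denotes values after an update of the form in Step 5.

**Lemma 4.** At each point of $\mathcal N$ there are matrices $K$ and $\Lambda$ with the following properties. The matrix $K$ is entrywise nonnegative with row sums at most one, and $|\Lambda z|\le|z|+K|z|$ for all $z$. In the mixed norm,
$$\|K\|\le2,\qquad\|\Lambda-I/2\|\le\tfrac12+O(\theta^2).$$
Consider any update with $\mu^+=\mu\exp(-\delta)$, $\delta\ge0$, for which
$$t=|\tilde\delta_x|+|\tilde\delta_w|+|\delta_y|+\delta\mathbf 1$$
satisfies $\|t\|_\infty=O(\eta)$. Then $x^+\in(-1,1)^n$ and $\ln(D^+/D)=O(t)$. Moreover, with $E=\delta\mathbf 1+\theta^4t$ and with $\tilde\delta_D$ defined from $\tilde\delta_x,\tilde\delta_w$ by (2),
$$v^+-v=\tilde\delta_x+\beta\tilde\delta_w-\delta_y+O(E),\qquad u^+-u=\tilde\delta_w-\Lambda\tilde\delta_D+O(E+KE).$$

*Proof.* See Appendix A. ∎

**Proposition 1.** Algorithm 1 makes $T=\tilde O(\sqrt d)$ iterations. W.h.p. all iterates lie in $\mathcal N$, and the output satisfies $f(x)-f_*(y)\le\epsilon$.

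*Proof.* The iteration count follows from the choice of $\delta_\mu$. At the start $\rho=0$. Also $\hat D_i\le2n/\mu$, so $\|u\|_\infty,\|v\|_\infty\le2n^2dR^2/\mu=\theta^5$.

*One step.* Fix a point of $\mathcal N$ and the results of Steps 1–3. Expectations refer to Step 4. The choice of $p$ and Lemma 2 give $\|t\|_\infty=O(\eta)$ for every outcome. Since $\mathbb E|\tilde\delta_x|\le2|\delta_x|$ and $\mathbb E|\tilde\delta_w|\le2|\delta_w|$, they also give $\|\mathbb Et\|=O(\eta)$.

Let $\Delta$ be either $u^+-u$ or $v^+-v$. By Lemma 4,
$$\|\Delta\|_\infty=O(\eta),\qquad\big\|\mathbb E|\Delta|\big\|=O(\eta).$$
Up to errors of mixed norm $O(\theta^3\eta)$, Lemma 4 and (3) give
$$\mathbb E(v^+-v)=h^v,\qquad\mathbb E(u^+-u)=h^u+(I/2-\Lambda)\delta_D.$$
Let $(h,\eta')$ be $(h^u,\eta)$ in the case of $u$, and $(h^v,\theta^2\eta)$ in the case of $v$. By Lemma 2, in both cases
$$\|\mathbb E\Delta-h\|\le(1-\theta/30)\,\eta'.\tag{6}$$

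*The potential.* Let $\Phi(z)=\sum_i\cosh(\theta^{-5}z_i)$, where $z$ is $u$ or $v$. Let $\psi$ be $\psi(\tilde u)$ or $\psi(v)$ accordingly. Step 1 ensures that
$$2\sinh(\theta^{-5}z_i)=\psi_i+O(\theta^4|\psi_i|+1),\qquad\cosh(\theta^{-5}z_i)=O(|\psi_i|).$$
Since $\theta^{-5}\|\Delta\|_\infty=O(\theta^4)$, Taylor's formula gives
$$\mathbb E\,\Phi(z+\Delta)\le\Phi(z)+\frac1{2\theta^5}\Big(\psi^T\mathbb E\Delta+O(\theta^4)\,|\psi|^T\mathbb E|\Delta|\Big)+O(n\theta^4).$$
By Step 2 and (6), the bracket is at most
$$\big((\theta^2-\theta/30)\eta'+O(\theta^4\eta)\big)\|\psi\|_*\le0.$$
So each of $\Phi(u)$ and $\Phi(v)$ grows by at most $n$ in expectation.

*The residual.* The new residual is
$$\rho^+=\big(\rho+G(\xi/g)-H_s\Delta y\big)+G\big((\tilde\delta_x-\delta_x)/g\big).$$
The first term is bounded by (5). In the $H^{-1}$-norm, the mean of the second term is $O(\theta^6\eta\sqrt\mu)$ by Lemma 1. Its deviation from the mean is w.h.p. $O(\theta^{10}\eta\sqrt\mu)$ by Lemma 3. Since $H$ and $\mu$ change by factors $1+O(\eta)$, the residual condition of $\mathcal N$ is preserved w.h.p.

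*All steps.* Stop the process when it leaves $\mathcal N$. Then $\Phi(u^k)+\Phi(v^k)+2n(T-k)$ is a nonnegative supermartingale with initial value $O(nT)$. By the maximal inequality, it stays below $\frac12\exp(1/\theta)$ w.h.p. This implies $\|u^k\|_\infty,\|v^k\|_\infty\le\theta^4$ for all $k$.

*The output.* Step 6 is an update with $\tilde\delta_x=\delta_y$, $\tilde\delta_w=0$ and $\delta=0$. Since $H\succeq I$, it has $\|\Delta y\|_H\le2\eta\sqrt\mu$. By Lemmas 1 and 4, the output is interior and has $\|v\|_\infty\le1$. Its residual has Euclidean norm at most $\eta\sqrt\mu$.

At the output, put $a=c+qx+G^Ty=\mu w(vg-\varphi')$. Direct expansion gives
$$f(x)-f_*(y)=\tfrac12\|\rho\|_2^2+\sum_i\max_{|z|\le1}\big\{a_i(x_i-z)-\tfrac12q_i(x_i-z)^2\big\}.$$
We have $\varphi'(x_i)(z-x_i)\le1$ for $|z|\le1$, and (1) gives $g\le|\varphi'|+2+\sqrt{q/(\mu w)}$. Hence the $i$th maximum is at most $(2+4+\frac12)\mu w_i$. The gap is at most $\mu+7\mu d/\theta\le\epsilon$. ∎

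### 3.2. QIPM for LCQO

We use three standard quantum subroutines, each amplified to succeed w.h.p.

- **(Q1)** A sum of $n'$ nonnegative numbers can be estimated to relative error $\varepsilon$ with $\tilde O(\sqrt{n'}/\varepsilon)$ evaluations, by maximum finding [19] and amplitude estimation [20].
- **(Q2)** Given a membership test for a nonempty $S\subseteq\{1,\dots,n'\}$, an independent uniform element of $S$ can be drawn with $O(\sqrt{n'/|S|})$ expected tests. Any $S$ can be listed with $\tilde O(\sqrt{n'(1+|S|)})$ tests [21].
- **(Q3)** After $\tilde O(d)$ preparation time for each of two vectors $z,z'\in\mathbb R^d$, the product $z^Tz'$ can be estimated within $\varepsilon\|z\|_2\|z'\|_2$ in time $\tilde O(1/\varepsilon)$ [20,22].

In (Q1) and (Q2), the remaining work is $\tilde O(1)$ per evaluation or test. The following lemma takes the place of tomography of the Newton direction.

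**Lemma 5.** Let each of $p_1,\dots,p_{n'}$ be zero or a power of two in $[\frac1{2n},1]$. With
$$\tilde O\big(\sqrt{n'}\,(1+\|p\|_2)\big)$$
evaluations of entries of $p$, a quantum algorithm w.h.p. produces a sample distributed as required in Step 4.

*Proof.* Let $S_j=\{i:p_i=2^{-j}\}$. List $S_0$ by (Q2) and select all its elements. For $j\ge1$, compute $k_j\in(1\pm\theta^4)|S_j|$ by (Q1), and condition on the success of these computations.

Draw uniform elements of $S_j$ by (Q2), with the number of draws Poisson distributed with mean $-k_j\ln(1-2^{-j})$. Select every element that is drawn at least once. By Poisson splitting, the selections are independent. Each has probability $1-(1-2^{-j})^{k_j/|S_j|}$, which lies in $(1\pm\theta^4)2^{-j}$ by concavity in the exponent.

A nonempty level costs
$$\tilde O\big(\sqrt{n'}+|S_j|2^{-j}\sqrt{n'/|S_j|}\big)=\tilde O\big(\sqrt{n'}(1+\|p\|_2)\big).$$
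An empty level costs $\tilde O(\sqrt{n'})$, and there are $O(L)$ levels. ∎

#### 3.2.1. Bound for the Cost of an Iteration

Throughout the run, $I\preceq H\preceq\Gamma I$ and $1/\Gamma\le\mu\le\Gamma$, where $\Gamma=(ndR/(\theta\epsilon))^{O(1)}$. A *sampled system* is a linear system whose matrix is sampled as in Lemma 3 with probabilities $\pi$. Its matrix is $\Theta(H)$ and can be applied to a vector in time $\tilde O(rd)$. Our right-hand sides have norm $\Gamma^{O(1)}$, and we solve these systems to Euclidean error $\exp(-1/\theta)$. In the $H$-norm, this error is below $\theta^{20}\min\{1,\sqrt\mu\}$.

**Proposition 2.** W.h.p., Steps 1–5 can be performed by solving $\tilde O(1)$ sampled systems and using $\tilde O(N/\sqrt d+rd)$ further time.

*Proof.* We store $x,w,y,\rho$ explicitly and keep the indices in arrays according to the value of $\pi_i$. By drawing geometric gaps in each array, we can take a classical sample with probabilities $\pi$ in time $\tilde O(d)$.

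Call a vector *accessible* if its $i$th entry can be computed from memory in time $\tilde O(1+\operatorname{nnz}(G_i))$. The vectors $g,D,\hat D,v,\beta,\gamma,m,s$ are accessible. We run (Q1) and Lemma 5 separately on each class $\mathcal C_j$, where an evaluation costs $\tilde O(2^j)$.

*Step 1.* Take a fresh sample $S$. Let $Y$ have as columns those of $I$ and the vectors $(\hat D_i/\pi_i)^{1/2}G_i$ for $i\in S$. By Lemma 3, $YY^T$ is within $1\pm\theta^{10}$ of $\hat H$. Following [23], solve $YY^Tz_l=Ya_l$ for $\lceil\theta^{-22}\rceil$ independent standard Gaussian vectors $a_l$.

For exact solutions, $G_i^Tz_l$ is a centered Gaussian with variance $G_i^T(YY^T)^{-1}G_i$. The solver changes it by at most $\theta^{20}\|G_i\|_{H^{-1}}$. So the average of $\hat D_i(G_i^Tz_l)^2$ over $l$ is w.h.p. $(1\pm O(\theta^{10}))\sigma_i$ for all $i$. This defines an accessible $\tilde u$.

*Step 2.* Here $1\le|\psi_i|\le\exp(2/\theta)$. Let $h(\lambda)$ be $\lambda\psi/w$ with each entry clipped to $[-1,1]$. By continuity and Lemma 1, some $\lambda^*\in[\exp(-3/\theta),3]$ has $\|h(\lambda^*)\|_w=\theta^2$. The vector $h(\lambda^*)$ maximizes $\psi^Th-\|h\|_w^2/(2\lambda^*)$ over $[-1,1]^n$. Therefore $\psi^Th(\lambda^*)=\|\psi\|_*$.

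Cover this interval by a geometric grid of ratio $1+\theta^3$. At each of its $\tilde O(1)$ points, estimate $\|h(\lambda)\|_w$ to relative error $\theta^3$ by (Q1). Take the largest point whose estimate is at most $(1+\theta^3)\theta^2$. It satisfies $\lambda\ge\lambda^*/(1+\theta^3)$. Since $\psi^Th(\lambda)$ is concave, nondecreasing and zero at $\lambda=0$, the vector $h(\lambda)/(1+3\theta^3)$ is an accessible steep direction.

*Step 3.* Replace $H_s$ and $G(\xi/g)$ by their estimates from a fresh sample, and solve the resulting system. Lemma 3 and $\|\xi\|=O(\eta)$ show that the left side of (5) is $O(\theta^{10}\eta\sqrt\mu)$. Now $\delta_x$, $\delta_w$ and $p$ are accessible.

*Step 4.* Indices with $p_i=\pi_i$ are selected by filtering a fresh classical sample. For the other indices we use Lemma 5. They satisfy $p_i\le2(|\delta_{x,i}|+|\delta_{w,i}|)/\eta$. By Lemma 2 and $w\ge\nu/2$, the sum of their $p_i^2$ within $\mathcal C_j$ is $O(1+n_j/d)$.

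Up to powers of $L$, all quantum calls in Steps 2 and 4 therefore cost
$$\sum_j2^j\Big(\sqrt{n_j}+\frac{n_j}{\sqrt d}\Big)\le\sum_j2^j\Big(\sqrt d+\frac{2n_j}{\sqrt d}\Big)=O\Big(r\sqrt d+\frac N{\sqrt d}\Big).$$

*Step 5.* Updating $x,w,y,\rho$ and the arrays involves only $\Delta y$ and the selected columns. ∎

#### 3.2.2. Bound for the Cost of the Linear Systems

Given a preconditioner $M=\Theta(H)$, Richardson iteration solves a sampled system with $\tilde O(1)$ applications of $M^{-1}$ and $\tilde O(rd)$ further time. We maintain $M$ by lazy updates in the manner of [4,7,24]. Divide the run into $\tilde O(1)$ *periods*, whose length is a power of two in $[\sqrt d,2\sqrt d)$.

**Lemma 6.** W.h.p. we can maintain a list of $\tilde O(d)$ indices with coefficients $a_i>0$ such that
$$M=I+\sum_ia_iG_iG_i^T=\Theta(H)$$
at every iteration. After the $k$th iteration of a period, only $\tilde O(4^j)$ terms change, where $2^j$ is the largest power of two dividing $k$. Maintaining the list costs $\tilde O(n+d^{1.5})$ per period.

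*Proof.* See Appendix B. ∎

Applying an explicit dense inverse costs $d^2$. The next lemma lowers this cost when $M$ is sparse and $\Gamma$ is polynomially bounded. Like [12], it combines low-precision quantum computations with iterative refinement. A chain of shifted matrices avoids a polynomial dependence on the condition number.

**Lemma 7.** Let $I\preceq M\preceq\Gamma I$ with $\Gamma\ge16$, and suppose that $M$ can be applied in time $\tilde O(rd)$. Put $J=\lceil\sqrt{\ln\Gamma}\rceil$ and $B=\Gamma^{1/J}$. Let $\lambda_j=\Gamma B^{-j}$ for $0\le j<J$, and let $\lambda_J=0$. Suppose that the matrices $W_j=(M+\lambda_jI)^{-1}$ are stored.

After $\tilde O(d^2)$ preparation time, $M^{-1}z$ can be computed for any $z$, w.h.p. and to relative error $\exp(-O(1/\theta))$, in time
$$\tilde O(d^{1.5}+rd)\cdot\exp\big(O(\sqrt{\ln\Gamma}\,\ln\ln\Gamma)\big).$$

*Proof.* For $j\ge1$ let $V_j=I+(\lambda_{j-1}-\lambda_j)W_j$. Then
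$$W_j=V_jW_{j-1},\qquad I\preceq V_j\preceq2B\,I.$$
Prepare the rows of these matrices for (Q3).

We construct routines $\mathcal R_j$ that approximate $W_jz$ to relative Euclidean error $1/2$. Applying $\mathcal R_j$ to the exactly computed residual halves the error of any approximation of $W_jz$. Thus $k$ calls give relative error $2^{-k}$.

Take $\mathcal R_0(z)=z/(2\Gamma)$. For $j\ge1$, use $O(\ln B)$ calls of $\mathcal R_{j-1}$ to find an approximation $z'$ of $W_{j-1}z$ with relative error $1/(16B)$. Then estimate each entry of $V_jz'$ within $\|z'\|_2/(8\sqrt d)$. By (Q3), this takes total time $\tilde O(Bd^{1.5})$. The error of the result is at most
$$\tfrac18\|W_{j-1}z\|_2+\tfrac18\|z'\|_2\le\tfrac12\|W_jz\|_2.$$
Hence $\mathcal R_J$ costs $O(\ln B)^J\cdot\tilde O(Bd^{1.5}+rd)$, and $O(1/\theta)$ calls of it give the stated accuracy. ∎

We can now state the complexity of the method.

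**Theorem 1.** Under Assumptions 1 and 2, a quantum algorithm returns a classical $\epsilon$-solution of (P) with probability at least $0.99$, within the following time bounds.

**(a)** For all inputs, the time is
$$\tilde O\big(N+d^{2.5}\big).$$

**(b)** If $R/\epsilon\le(nd)^{O(1)}$, the time is
$$\tilde O(N)+\big(d^{\omega_*}+d^2\sqrt r\,\big)\,d^{o(1)}.$$
In particular, it is then $\tilde O(N)+O(d^{2.372})$ when $r\le d^{0.74}$.

The same bounds hold for finding $x$ in the box and $y$ with $f(x)-f_*(y)\le\epsilon$ in Problem (B).

*Proof.* Correctness follows from Remark 1 and Propositions 1 and 2, with a union bound over all subroutine calls. Apart from the sampled systems, the iterations cost $\tilde O(N+rd^{1.5})$. For Step 6 we invert one sampled matrix and run Richardson iteration with the full matrix $H$, at cost $\tilde O(N+d^{\omega+o(1)})$. It remains to bound the cost of maintaining and applying $M^{-1}$ during one period.

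**(a)** Compute $M^{-1}$ at the start of the period and maintain it by the Woodbury formula. An update of rank $\tilde O(4^j)$ costs $\tilde O(d^22^j)$ by block multiplication, because $\omega<2.5$. There are $O(\sqrt d/2^j)$ such updates. Each application of $M^{-1}$ costs $O(d^2)$. The total is $\tilde O(d^{2.5})$.

**(b)** If $d<n^{1/3}$, part (a) already gives $\tilde O(N)$. Otherwise $L$ and $\ln\Gamma$ are $O(\ln d)$. All powers of $L$, and the exponential factor in Lemma 7, are then $d^{o(1)}$. We omit such factors below.

Let $k_0$ be the largest power of four that is at most $\min\{d/r,d^\alpha\}$. Every $\sqrt{k_0}$ iterations, set $M_0=M$. At these times we update the matrices $W_j$ of Lemma 7 for $M_0$ by the Woodbury formula and repeat their preparation. By Lemma 6, there are $O(\sqrt{d/k})$ such updates of rank $\tilde O(k)$ for each power of four $k$ between $k_0$ and $4d$.

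The exponent of rectangular matrix multiplication is convex [25]. So the cost of these updates is largest at one end of the range of $k$. Including the initial inversions, it is at most $d^{2.5}/\sqrt{k_0}+d^\omega$.

Between these times, $M=M_0+U\Sigma U^T$, where $\Sigma$ is diagonal and $U$ consists of $\tilde O(k_0)$ columns of $G$. We store $Z=M_0^{-1}U$. A new column of $Z$ costs $rd$, which averages to $rd\sqrt{k_0}\le d^{1.5}\sqrt r$ per iteration. We then use
$$M^{-1}z=M_0^{-1}z-Z(I+\Sigma U^TZ)^{-1}\Sigma Z^Tz.$$
The second term can be computed from scratch in time $k_0^2r+k_0^3+dk_0=O(d^{1.5})$. The first term costs $d^{1.5}+rd$ by Lemma 7. Its error is at most $\exp(-1/\theta)\|z\|_2$. This is a negligible relative error in the $M$-norm, so Richardson iteration still contracts by a constant factor.

One period therefore costs $d^\omega+d^{2.5}/\sqrt{k_0}+d^2\sqrt r$. Finally, $d^{2.5}/\sqrt{k_0}=O(d^{(5-\alpha)/2}+d^2\sqrt r)$. ∎

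## 4. Application in Support Vector Machine Problems

Let $(\phi_i,\zeta_i)\in\mathbb R^d\times\{-1,+1\}$, $i=1,\dots,n$, be labelled data points, and let $C>0$. The $\ell_1$-norm soft margin SVM [26] is
$$\min_{z\in\mathbb R^d,\ t\in\mathbb R}\ \ \mathcal P(z,t)=\tfrac12\|z\|_2^2+C\sum_{i=1}^n\max\{0,\ 1-\zeta_i(z^T\phi_i+t)\}.\tag{7}$$

The QIPMs proposed for this problem in [11,27] have running times that depend on the condition numbers of their Newton systems. The algorithm of [28] treats the least squares variant and returns a quantum state. The sublinear algorithms of [29] treat margin maximization and depend polynomially on $1/\epsilon$. Classically, (7) can be solved to high accuracy in time $\tilde O(nd^{(\omega+1)/2})$ [9].

**Corollary 1.** Let $N=n+\sum_i\operatorname{nnz}(\phi_i)$. Suppose that each $\phi_i$ has at most $r$ nonzeros, and that $C$ and all features are at most $R$ in absolute value. Under Assumption 2, a classical pair $(z,t)$ with $\mathcal P(z,t)\le\min\mathcal P+\epsilon$ can be found with probability at least $0.99$ in time $\tilde O(N+d^{2.5})$. If $R/\epsilon\le(nd)^{O(1)}$, the bound of Theorem 1(b) also holds.

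*Proof.* Since $\mathcal P(0,0)=Cn$, an optimal $z$ has norm at most $\sqrt{2Cn}$. For this $z$, an optimal $t$ can be chosen among the breakpoints $\zeta_i-z^T\phi_i$. Hence $|t|\le t_0=1+R\sqrt{2Cnd}$.

Put $B=t_0/\sqrt\epsilon$. Consider (B) with box $[0,C]^n$, $c=-\mathbf 1$, $q=0$, $\hat b=0$ and $G_i=\zeta_i(\phi_i,B)$. For $y=(z,t/B)$,
$$-f_*(y)=\mathcal P(z,t)+\frac{t^2}{2B^2}.$$
The minimum of this expression is at most $\min\mathcal P+\epsilon/2$. Apply Theorem 1 with gap $\epsilon/2$. ∎

The term $N$ cannot be improved by more than logarithmic factors, for any sparsity pattern.

**Theorem 2.** Let $n$ be even, and fix any pattern of $N_0$ nonzero feature positions. Let $C=1/(4nd)$ and $\epsilon=C^2/10$. Suppose that a quantum algorithm solves (7) to accuracy $\epsilon$ with probability at least $2/3$ whenever the nonzero features lie in $\{1,2\}$. Then it makes at least $N_0/2$ queries to the feature values.

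*Proof.* Give half of the points each label, and put $z^*=C\sum_i\zeta_i\phi_i$. Using $\max\{0,a\}\ge a$ and $\sum_i\zeta_i=0$, we get
$$\mathcal P(z,t)\ge Cn-\tfrac12\|z^*\|_2^2+\tfrac12\|z-z^*\|_2^2.$$
Equality holds at $(z^*,0)$, because $|\phi_i^Tz^*|\le4Cnd=1$. So any $\epsilon$-optimal pair has $\|z-z^*\|_2\le\sqrt{2\epsilon}<C/2$.

Rounding $z/C$ recovers the integer vector $\sum_i\zeta_i\phi_i$. The sum of its entries determines the parity of the number of features equal to $1$. Computing the parity of $N_0$ bits takes at least $N_0/2$ quantum queries [30]. ∎

Suppose that every data point is nonzero and that $R/\epsilon$ is polynomially bounded. The worst-case quantum complexity of high-accuracy SVM training is then $N$, up to logarithmic factors, whenever $N\ge d^{2.5}$. For $r\le d^{0.74}$, this holds whenever $N\ge d^{2.372}$.

## 5. Discussion

For sparse columns, polynomially bounded data and inverse polynomial accuracy, our QIPM solves bounded low-rank LCQO problems within the published time bound for least squares. When $r$ is polylogarithmic and $n\ge d^{2.372}$, it improves on the classical bounds cited in Section 1 by a factor of at least about $\sqrt d$. The saving comes from Lemma 5 and (Q1). Replacing them by passes over the data turns Theorem 1(a) into the classical bound $\tilde O(\sqrt d\,(N+d^2))$.

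The speedup is relative to known classical algorithms, and we prove no classical lower bound. The model assumes QRAM and unit-cost arithmetic; we have not analysed bit complexity, and the hidden power of $L$ is large. The variable bounds and the SVM output are exactly feasible, but the equations in (P) hold only to accuracy $\epsilon$. We do not reach the matrix multiplication exponent for dense columns or for exponentially small $\epsilon$. In those cases, our general bound is that of Theorem 1(a).

## Appendix A. Expansion of One Step

We prove Lemma 4.

*Centrality and scaling.* Since $g_i^2\ge\varphi''(x_i)\ge(1-|x_i|)^{-2}$, the point $x^+$ is interior. By (1), $\varphi''$ varies by a factor $1+O(t)$ along the step. Taylor's formula then gives
$$\varphi'(x^+)=\varphi'(x)+\varphi''(x)\tilde\delta_x/g+O(gt^2),\qquad\varphi''(x^+)=\varphi''(x)+2g^2\gamma\tilde\delta_x+O(g^2t^2).$$
Also $\mu^+w^+=\mu w\,(1+\tilde\delta_w-\delta+O(t^2))$. The numerator of $v$ therefore changes by
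$$\mu wg\,\big(\tilde\delta_x+\beta(\tilde\delta_w-\delta)-\delta_y+O(t^2)\big).$$
Its denominator $\mu wg$ changes by a factor $1+O(t)$. Since $|v|\le\theta^4$, this proves the formula for $v^+-v$.

From $1/D=q+\mu w\varphi''$ we similarly get
$$D/D^+=1+\chi(\tilde\delta_w-\delta)+2\gamma\tilde\delta_x+O(t^2).$$
Hence $\ln(D^+/D)=O(t)$, and the vector $a=\ln(\hat D^+/\hat D)$ satisfies
$$a=\tilde\delta_D+O(E),\qquad a=O(t).\tag{8}$$

*Leverage scores.* Let $Y=\hat H^{-1/2}G\hat D^{1/2}$ and $P=Y^TY$. Then $0\preceq P\preceq I$ and $P_{ii}=\sigma_i$. Consequently $\sum_jP_{ij}^2\le\sigma_i$ and $P_{ij}^2\le\sigma_i\sigma_j$. Define
$$K_{ij}=P_{ij}^2/\tau_i,\qquad\Lambda=\operatorname{diag}(\sigma/\tau)-K.$$
The claims on the entries of $K$ and on $|\Lambda z|$ follow at once.

Put $X=Y\operatorname{diag}(\exp(a)-1)Y^T$, which has spectral norm $O(\eta)$. Then
$$\sigma_i^+=\exp(a_i)\,Y_i^T(I+X)^{-1}Y_i=\exp(a_i)\big(\sigma_i-Y_i^TXY_i+O(\|XY_i\|_2^2)\big).$$
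Here
$$Y_i^TXY_i=\sum_jP_{ij}^2(\exp(a_j)-1),\qquad\|XY_i\|_2^2\le\sum_jP_{ij}^2(\exp(a_j)-1)^2.$$
Dividing by $\tau_i$ and expanding the logarithm, we obtain
$$\ln(\tau^+/\tau)=\Lambda a+O\big(\eta(|a|+K|a|)\big).$$
Together with (8), this proves the formula for $u^+-u$.

*Operator norms.* The matrix $(P_{ij}^2)$ is positive semidefinite by the Schur product theorem. It is at most $\operatorname{diag}(\sigma)$ by diagonal dominance. Thus $K$ and $\Lambda$ are self-adjoint for the inner product weighted by $\tau$, with spectra in $[0,1]$. Since $w=(1+O(\theta^4))\tau$,
$$\|Kz\|_w\le(1+O(\theta^4))\|z\|_w,\qquad\|(\Lambda-I/2)z\|_w\le(\tfrac12+O(\theta^4))\|z\|_w.$$
By Cauchy–Schwarz,
$$|(Kz)_i|\le\frac1{\tau_i}\Big(\sum_jP_{ij}^2\Big)^{1/2}\Big(\sum_j\sigma_i\sigma_jz_j^2\Big)^{1/2}\le\|z\|_\tau\le2\theta^2\|z\|.$$
Since $0\le\sigma/\tau\le1$, it follows that $\|(\Lambda-I/2)z\|_\infty\le(\frac12+2\theta^2)\|z\|$. This proves both mixed-norm bounds. ∎

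## Appendix B. Maintenance of the Preconditioner

We prove Lemma 6.

*Construction.* At the start of a period, draw independent uniform thresholds $\vartheta_i\in[0,1]$, and store copies $\bar D$ and $\bar\pi$ of $D$ and $\pi$. Let
$$M=I+\sum_{i:\ \vartheta_i\le\bar\pi_i}\frac{\bar D_i}{\bar\pi_i}\,G_iG_i^T.$$
The *movement* of $i$ over a set of iterations is the sum of $|\tilde\delta_{x,i}|+|\tilde\delta_{w,i}|$ over that set. At the end of each dyadic block $\{(l-1)2^j+1,\dots,l2^j\}$, refresh $\bar D_i$ and $\bar\pi_i$ for every $i$ whose movement over the block is at least $\theta$.

These indices are found by merging the lists selected in Step 4. By Cauchy–Schwarz and the bound on $\sum p_i^2$ in Proposition 2, each list has length $\tilde O(d+n/\sqrt d)$ w.h.p. This gives the stated cost.

*The copies are accurate.* The time since the last refresh of $i$ is a union of $O(L)$ completed dyadic blocks, each with movement below $\theta$. The total movement since then is therefore $O(1)$. During a period, $\mu$ also changes by at most a constant factor. By Lemma 4, $\bar D=\Theta(D)$, and $w_i$ is within a constant factor of its value at the last refresh.

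*The refreshed indices have small total weight.* Let $o^k=|\delta_x|+|\delta_w|$ at iteration $k$. Lemma 2 gives $\|o^k\|_{w^k}\le1$. The movement of $i$ in that iteration lies in $[0,C\eta]$ for an absolute constant $C$, and its conditional mean is at most $2o_i^k$.

Since $\exp(a)\le1+2a$ on $[0,1]$, the quantity $\exp\big((\text{movement}-4\sum_ko_i^k)/(C\eta)\big)$ is a supermartingale from any starting time. Hence, w.h.p., for all $i$ and all intervals,
$$\text{movement}\le4\sum_ko_i^k+C\eta/\theta\le4\sum_ko_i^k+\theta/2.\tag{9}$$

Suppose that a block of length $2^j$ triggers a refresh of $i$, and let $w_i$ be the weight at its end. Take the shortest final segment of the block with movement at least $\theta$. Its movement is at most $2\theta$, so $w_i^k\ge w_i/2$ throughout the segment. By (9), $\sum_ko_i^k\ge\theta/8$ on the segment. Therefore
$$\theta\sqrt{w_i}=O\Big(\sum_{k\in\text{block}}\sqrt{w_i^k}\,o_i^k\Big).$$
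Squaring, summing over these $i$ and using the triangle inequality shows that their total weight is $O(4^j/\theta^2)$.

*Independence.* As in [4], we must prevent the iterates from depending on the thresholds. We solve each sampled system to error $\exp(-4/\theta)$. We then round the result to a grid of mesh $\exp(-2/\theta)$ with a fresh uniform random shift. This still meets the accuracy required in Section 3.2.1.

With probability at least $1-2d\exp(-2/\theta)$, the result equals the rounding of the exact solution. Consider the ideal run in which exact solutions are rounded. Its iterates, and hence $\bar D$ and $\bar\pi$, are independent of the thresholds.

Condition on this run. Lemma 3 gives $M=\Theta(H)$ at every iteration w.h.p., and the list has $\tilde O(d)$ terms. A refresh of $i$ changes the list only if $\vartheta_i$ is below the old or the new value of $\bar\pi_i$. This has probability $O(\theta^{-22}w_i)$. The blocks ending at iteration $k$ have lengths $1,2,\dots,2^j$. So the weight bound and the Chernoff bound give $\tilde O(4^j)$ changes w.h.p.

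On these events, each Richardson solve along the ideal run reaches its accuracy. By induction over the solves, the actual run coincides with the ideal run w.h.p. ∎

## References

1. Clarkson, K.L.; Woodruff, D.P. Low rank approximation and regression in input sparsity time. *STOC* 2013.
2. Cohen, M.B.; Lee, Y.T.; Musco, C.; Musco, C.; Peng, R.; Sidford, A. Uniform sampling for matrix approximation. *ITCS* 2015.
3. Lee, Y.T.; Sidford, A. Path finding methods for linear programming. *FOCS* 2014.
4. Lee, Y.T.; Sidford, A. Efficient inverse maintenance and faster algorithms for linear programming. *FOCS* 2015.
5. van den Brand, J.; Lee, Y.T.; Sidford, A.; Song, Z. Solving tall dense linear programs in nearly linear time. *STOC* 2020.
6. van den Brand, J.; Lee, Y.T.; Liu, Y.P.; Saranurak, T.; Sidford, A.; Song, Z.; Wang, D. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC* 2021.
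7. Cohen, M.B.; Lee, Y.T.; Song, Z. Solving linear programs in the current matrix multiplication time. *Journal of the ACM* 2021, 68.
8. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
9. Gu, Y.; Song, Z.; Zhang, L. Faster algorithms for structured linear and kernel support vector machines. arXiv:2307.07735, 2023.
10. Kerenidis, I.; Prakash, A. A quantum interior point method for LPs and SDPs. *ACM Transactions on Quantum Computing* 2020, 1.
11. Wu, Z.; Mohammadisiahroudi, M.; Augustino, B.; Yang, X.; Terlaky, T. An inexact feasible quantum interior point method for linearly constrained quadratic optimization. *Entropy* 2023, 25, 330.
12. Mohammadisiahroudi, M.; Wu, Z.; Sampourmahani, P.; You, J.-K.; Terlaky, T. Optimal scaling quantum interior point method for linear optimization. arXiv:2512.04510, 2025.
13. Apers, S.; Gribling, S. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215, 2023.
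14. van den Brand, J.; Lee, Y.T.; Nanongkai, D.; Peng, R.; Saranurak, T.; Sidford, A.; Song, Z.; Wang, D. Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS* 2020.
15. Apers, S.; de Wolf, R. Quantum speedup for graph sparsification, cut approximation and Laplacian solving. *FOCS* 2020.
16. Alman, J.; Duan, R.; Vassilevska Williams, V.; Xu, Y.; Xu, Z.; Zhou, R. More asymmetry yields faster matrix multiplication. *SODA* 2025.
17. Vassilevska Williams, V.; Xu, Y.; Xu, Z.; Zhou, R. New bounds for matrix multiplication: from alpha to omega. *SODA* 2024.
18. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 2012, 12, 389–434.
19. Dürr, C.; Høyer, P. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.
20. Brassard, G.; Høyer, P.; Mosca, M.; Tapp, A. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 2002, 305, 53–74.
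21. Boyer, M.; Brassard, G.; Høyer, P.; Tapp, A. Tight bounds on quantum searching. *Fortschritte der Physik* 1998, 46, 493–505.
22. Kerenidis, I.; Prakash, A. Quantum recommendation systems. *ITCS* 2017.
23. Spielman, D.A.; Srivastava, N. Graph sparsification by effective resistances. *SIAM Journal on Computing* 2011, 40, 1913–1926.
24. Lee, Y.T.; Vempala, S.S. Tutorial on the robust interior point method. arXiv:2108.04734, 2021.
25. Lotti, G.; Romani, F. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science* 1983, 23, 171–185.
26. Cortes, C.; Vapnik, V. Support-vector networks. *Machine Learning* 1995, 20, 273–297.
27. Kerenidis, I.; Prakash, A.; Szilágyi, D. Quantum algorithms for second-order cone programming and support vector machines. *Quantum* 2021, 5, 427.
28. Rebentrost, P.; Mohseni, M.; Lloyd, S. Quantum support vector machine for big data classification. *Physical Review Letters* 2014, 113, 130503.
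29. Li, T.; Chakrabarti, S.; Wu, X. Sublinear quantum algorithms for training linear and kernel-based classifiers. *ICML* 2019.
30. Beals, R.; Buhrman, H.; Cleve, R.; Mosca, M.; de Wolf, R. Quantum lower bounds by polynomials. *Journal of the ACM* 2001, 48, 778–797.
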